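# FedTrunc: The Uplink–Downlink Trade-off of a Federated Newton Step via Truncation and Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

FLECS (Agafonov et al., *FLECS: A Federated Learning Second-Order Framework via Compression and Sketching*) keeps all Hessian approximations on the server, and its local rate does not depend on the condition number $\kappa$. We show that the cost in bits must depend on $\kappa$, even if the server knows every local Hessian exactly.

Consider a quadratic problem in dimension $d$ with public Hessian eigenvalues and $n\ge3$ workers, and let the server broadcast $D$ bits. Suppose a known bound on the distance to the solution must shrink by a factor $\varepsilon\le1/(600\log_2\kappa)$, where $\kappa\ge4$. Over all interactive randomized protocols, the optimal worst-case upload per worker is
$$d\log_2(1/\varepsilon)+\Big[d\log_2\kappa-2\sqrt{D\log_2\kappa}\Big]_+$$
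bits, up to an additive $O(d\log(n\log\kappa)+\log\kappa)$. For $\varepsilon\le1/(600d)$ we determine the trade-off for every spectrum, up to $O(d\log(nd))$. It is attained by broadcasting a truncated Hessian. Finally, if $D=o(d^2\log\kappa)$ and $d,\kappa\to\infty$, every fixed contraction factor requires $(1-o(1))\,d\log_2\kappa$ uplink bits in the worst case.

## 1 Introduction

This paper studies how many bits a second-order step costs in Federated Learning. A server and $n$ workers solve
$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^nf_i(w)\Big\},\tag{1}$$
where only worker $i$ has access to $f_i$. The workers are small devices, and uploading is more expensive for them than downloading.

First-order methods reduce traffic by compressing gradients in one or both directions [4, 5], but their iteration counts grow with the condition number $\kappa$. Second-order methods remove this dependence locally. FedNL [2] does so by learning a $d\times d$ matrix on each worker. FLECS [1] moves these matrices to the server, and in each iteration a worker downloads only the iterate and a $d\times m$ sketch. Once the approximations are accurate, Theorem 2 of [1] gives $\|w_k-w^*\|^2\le2^{-k}\|w_0-w^*\|^2$.

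This guarantee uses uncompressed gradients. One might hope to keep it with a few bits per coordinate by exploiting the cheap downlink. The obstacle is that the inverse Hessian amplifies quantization errors in directions that only the server knows. Our goal is to determine how much the server must say about these directions to save a given number of uplink bits. To isolate this question, we give the server all Hessians for free.

Throughout, $d\ge2$, logarithms are binary, $[x]_+=\max\{x,0\}$, and $\ell:=\log\kappa\ge2$. The matrix norm $\|\cdot\|$ is spectral.

### 1.1 Contributions

Our bounds concern one Newton system with public eigenvalues and a known bound on the length of the step. The parameter $\varepsilon$ is the accuracy relative to that bound.

- **A protocol for every spectrum.** FedTrunc uses one round, $D$ broadcast bits, and $d\log(n/\varepsilon)+\Gamma_\Lambda(D)+O(d)$ uplink bits per worker. The overhead $\Gamma_\Lambda$ is the explicit function (2) of the spectrum $\Lambda$.
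- **A matching lower bound.** For $n\ge3$ and $\varepsilon\le1/(600d)$, no protocol saves more than $O(d\log(nd))$ further bits. This allows any number of rounds and unlimited local computation.
- **A square-root law.** For $n\ge3$ and $\varepsilon\le1/(600\ell)$, the worst-case overhead is $[d\ell-2\sqrt{D\ell}]_+$, up to $O(d\log(n\ell)+\ell)$. Halving this leading term takes a broadcast of $d^2\ell/16$ bits, and removing it takes $d^2\ell/4$.
- **A limit for one FLECS iteration.** Suppose a worker downloads $O(md)$ numbers of $O(\ell)$ bits each. Then halving the squared distance requires $(1-O(\sqrt{m/d}+\log\ell/\ell))\,d\ell$ uplink bits in the worst case. This holds even if all other gradients are known to the server.

**Table 1.** Comparison of lower bounds per worker.

| | [6, 7] | [8] | This paper (Theorem 3) |
|---|---|---|---|
| source of hardness | target accuracy | input word length | accuracy and conditioning |
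| trades uplink against downlink | ✗ | ✗ | ✓ |
| identifies the leading constant | ✗ | ✗ | ✓ (if $\log n=o(\ell)$, $\ell\to\infty$) |

**Organization.** Section 2 reviews earlier work. Section 3 describes the protocol, and Section 4 states the bounds. Section 5 evaluates them on examples, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

Tsitsiklis and Luo [6] began the study of the bit complexity of distributed convex optimization. Their lower bound, and its extension to many machines by Korhonen and Alistarh [7], scales as $d$ times the logarithm of the inverse accuracy per machine. These bounds do not grow with $\kappa$.

The closest lower bound is due to Ghadiri et al. [8]. They use the spherical Radon transform to show that accurate inner products are expensive. Under a restriction on the number of rounds, they deduce that least squares with $L$-bit inputs needs $\widetilde\Omega(ndL)$ bits. Their bound counts both directions together, so it does not constrain the uplink once each worker may download a few vectors. Our bounds remain informative up to a downlink of order $d$ vectors.

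The closest upper bound is due to Alimisis, Davies and Alistarh [9]. For least squares, they distribute a quantized preconditioner with $O(d^2\log(dn\kappa))$ bits per node and then use $O(d\log(n\kappa))$ bits per node and iteration. FLECS-CGD [3] compresses gradient differences in FLECS, with rates that depend on conditioning. We know of no earlier result that determines the trade-off between broadcasting the whole preconditioner and broadcasting nothing.

Separate budgets for the two directions come from asymmetric communication complexity [10]. Martinian, Wornell and Zamir [11] study source coding when only one side knows the distortion measure.

Several of our tools are classical. Recovering a sum from linear hashes of its terms is due to Körner and Marton [12]; see [13, 14] for related lattice schemes. Eigenvalue truncation is the operation used in [1], following [15]. Our lower bounds adapt the Fourier method of Kaufman [16] and Falconer [17] for exceptional projections, together with Jackson's kernel and a Nikolskii-type bound for band-limited functions. The sharp constant comes from a multilinear form of the exceptional-set estimate (Lemma 2).

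## 3 FedTrunc

The server holds a positive definite matrix $H$ whose eigenvalues $\lambda_1\le\dots\le\lambda_d$ are public. Write $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. The current iterate is known to everyone, and we take it to be $w_0=0$. Worker $i$ holds $y_i=-\nabla f_i(w_0)/n$. The server wants the step $H^{-1}\sum_iy_i$ with error at most $\varepsilon R$, where $R$ is a public bound on its norm and $\varepsilon\in(0,1)$.

The protocol has three steps:

1. **Hessian broadcast.** The server describes a truncated version of $H$.
2. **Worker step.** Each worker rounds its gradient in the announced metric and uploads a linear hash.
3. **Iterate update.** The server adds the hashes and decodes the sum.

### 3.1 Initialization

For an integer $D\ge0$, define
$$u_a:=\sum_{i>a}\log\frac{\lambda_i}{\lambda_a},\qquad\Gamma_\Lambda(D):=\max_{1\le j\le d}\frac1j\Big[\sum_{a=1}^ju_a-D\Big]_+.\tag{2}$$
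Equivalently, $\Gamma_\Lambda(D)$ is the lowest level $x\ge0$ with $\sum_a[u_a-x]_+\le D$. This is a reverse water-filling rule.

Put $u:=\min\{u_1,\Gamma_\Lambda(D)+8d\}$, and choose $\Omega\in[\lambda_1,\lambda_d]$ with
$$\sum_i[\log(\lambda_i/\Omega)]_+=u.$$
This is possible because the left side decreases continuously from $u_1$ to $0$. Let $r$ be the number of eigenvalues strictly below $\Omega$, and let $\Lambda_r=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$.

Set $N:=(25n/\varepsilon)^d2^u$ and fix a prime $P\in[6N,12N]$. The shared randomness consists of a uniform vector $b\in\mathbb Z_P^d$ and $2^D$ matrices $S\in\mathbb R^{d\times r}$ with $\mathcal N(0,1/d)$ entries, all independent.

### 3.2 Hessian broadcast

Let $\widetilde H$ be obtained from $H$ by replacing each $\lambda_i$ with $\tilde\lambda_i=\min\{\lambda_i,\Omega\}$. In the notation of [1], this is $|H|_{\lambda_1}^{\Omega}$.

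**Definition 1.** Let $A(S):=(S\Lambda_r^{-2}S^T+\Omega^{-2}I)^{1/2}$. The matrix $S$ is *good* if
$$\tfrac12\|\widetilde H^{-1}z\|\le\|A(S)z\|\le2\|\widetilde H^{-1}z\|\quad\text{for all }z\in\mathbb R^d.$$

The server broadcasts the index of the first good $S$, or an arbitrary index if there is none. Everyone sets $A=A(S)$. If $r=0$, then $A=\Omega^{-1}I=\widetilde H^{-1}$ and no broadcast is needed.

### 3.3 Worker step

Let $\delta:=\varepsilon R/(n\sqrt d)$. Worker $i$ rounds $Ay_i/\delta$ to a nearest point $z_i\in\mathbb Z^d$ and uploads $b^Tz_i\bmod P$.

### 3.4 Iterate update

The server forms the candidate set
$$\mathcal Z:=\{z\in\mathbb Z^d:\ \|\delta H^{-1}A^{-1}z\|\le2R\}.$$
It looks for $z\in\mathcal Z$ with $b^Tz\equiv\sum_ib^Tz_i\pmod P$ and outputs $\hat w=\delta H^{-1}A^{-1}z$.

**Complexity.** Each worker uploads $\lceil\log P\rceil$ bits, however large its own gradient is. The matrix $A$ is a multiple of the identity plus a matrix of rank at most $r$. The two searches on the server take exponential time, so FedTrunc is a communication benchmark and not a practical solver.

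## 4 FedTrunc: Communication Theory

We state the results for quadratics, where the Newton step leads exactly to the minimizer $w^*$. The proof of the upper bound uses only the description in Section 3, so it also applies to preconditioned steps for general $f_i$.

**Assumption 1.** The losses are $f_i(w)=\frac12w^TH_iw-n\,y_i^Tw$ with $H_i\succeq\lambda_1I$. The matrix $H=\frac1n\sum_iH_i$ has the public spectrum $\Lambda$.

**Assumption 2.** The minimizer $w^*=H^{-1}\sum_iy_i$ satisfies $\|w^*\|\le R$ for a public $R$.

**Definition 2.** In a *protocol*, worker $i$ knows $f_i$, the server knows $H_1,\dots,H_n$, and all parties share randomness. They communicate for any number of rounds, with message lengths fixed in advance. Workers hear only the server. Each message is an arbitrary measurable function of what its sender knows.

In total, the server broadcasts $D$ bits and each worker uploads $U$ bits. The protocol has *accuracy* $\varepsilon$ if, on every instance satisfying Assumptions 1 and 2, the server's output obeys $\|\hat w-w^*\|\le\varepsilon R$ with probability at least $2/3$.

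Let $U_\Lambda(D,\varepsilon)$ be the least possible $U$. By scaling, it does not depend on $R$. Any stored bits that depend only on the Hessians can be counted as part of $D$.

We begin with the cost of describing the truncated Hessian.

**Lemma 1.** *If $r\ge1$, a matrix $S$ with independent $\mathcal N(0,1/d)$ entries is good with probability at least $2^{-2-6dr-\sum_{a\le r}(u_a-u)}$.*

**Theorem 1.** *For all $n$, $\Lambda$, $D$ and $\varepsilon\in(0,1)$, FedTrunc has accuracy $\varepsilon$, and*
$$U_\Lambda(D,\varepsilon)\le d\log(n/\varepsilon)+\Gamma_\Lambda(D)+16d.$$

The lower bounds rest on the following idea. To locate $w^*$, the likelihood of a transcript needs Fourier mass near many independent directions of low curvature. A short uplink limits the total Fourier mass. The next lemma shows that a short downlink cannot aim this mass at many such directions at once.

For a finite positive measure $\nu$ on $\mathbb R^d$, write $\|\nu\|$ for its total mass. Given $s,t_1,\dots,t_j>0$, define
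$$\Delta_a(\nu,H):=\inf_{\dim W<a}\int_{\operatorname{dist}(\xi,W)>t_a}e^{-s^2\|H\xi\|^2}\,\nu(d\xi),\qquad a=1,\dots,j,$$
where $W$ ranges over linear subspaces of $\mathbb R^d$.

**Lemma 2.** *Let $H=O^T\Lambda O$ with $O$ a Haar orthogonal matrix. Let $\{\nu_\pi\}$ be a finite family of finite positive measures, and let $\mathcal A(H)$ be a set of indices depending measurably on $H$. Suppose that $\sum_{\pi\in\mathcal A(H)}\|\nu_\pi\|\le M$ for every $H$, and that $\sum_\pi\|\nu_\pi\|\le2^DM$. Then*
$$\mathbb E\sum_{\pi\in\mathcal A(H)}\min_{a\le j}\Delta_a(\nu_\pi,H)\le M\,(2^{D+1}\Theta)^{1/j},\qquad\Theta:=\prod_{a=1}^j\prod_{i=1}^d\min\Big\{1,\frac{\sqrt{8d}}{s\,t_a\lambda_i}\Big\}.$$

The exponent $1/j$ explains why it takes $j$ broadcast bits to replace one uplink bit in our main lower bound.

**Theorem 2.** *Let $n\ge3$. Let $q,j\ge1$ be integers with $q\ge600\varepsilon d$ and $q+j-1\le d$. Then, for all $\Lambda$ and $D$,*
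$$U_\Lambda(D,\varepsilon)\ge d\log\frac1\varepsilon+\frac1j\Big(\sum_{a=q}^{q+j-1}u_a-D\Big)-d\log\frac dq-16d.$$
*Moreover, if $\varepsilon\le1/(600d)$, then*
$$-d\log d-16d\ \le\ U_\Lambda(D,\varepsilon)-d\log\frac1\varepsilon-\Gamma_\Lambda(D)\ \le\ d\log n+16d.$$

For the worst spectrum, the error per coordinate can be made independent of $d$. Define
$$U_\kappa(D,\varepsilon):=\max_{\lambda_d/\lambda_1\le\kappa}U_\Lambda(D,\varepsilon),\qquad\Gamma_\kappa(D):=\max_{1\le j\le d}\Big[(d-j)\ell-\frac Dj\Big]_+.$$

**Theorem 3.** *Let $n\ge3$ and $\varepsilon\le1/(600\ell)$. Then, for every $D$,*
$$-d\log\ell-17d\ \le\ U_\kappa(D,\varepsilon)-d\log\frac1\varepsilon-\Gamma_\kappa(D)\ \le\ d\log n+16d.$$
*In addition, $0\le[d\ell-2\sqrt{D\ell}]_+-\Gamma_\kappa(D)\le\ell$.*

The last theorem covers every contraction factor and needs only one unknown gradient. In exchange, it does not identify the constant in front of $\sqrt{D\ell}$.

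**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For all $n\ge2$, $d$, $\kappa$ and $D$, some spectrum with eigenvalues in $\{1,\kappa\}$ forces every protocol of accuracy $\varepsilon$ to have*
$$U\ge d\ell-C_\varepsilon\big(\sqrt{D\ell}+\ell+d\log\ell\big).$$
*This holds even if $y_2=\dots=y_n=0$ is known, and only the bits that worker 1 sends and receives are counted.*

To apply this to FLECS, note that exact Hessians and a small $R$ satisfy the hypotheses of Theorem 2 in [1]. Its first iteration has accuracy $\varepsilon=1/\sqrt2$. Any implementation that keeps this guarantee with a download of $O(md\ell)$ bits, where $m\ge1$, must therefore upload
$$\Big(1-O\big(\sqrt{m/d}+\log\ell/\ell\big)\Big)\log\kappa$$
bits per coordinate in the worst case. This is so for every choice of compressor, sketch and Hessian update.

## 5 Numerical Examples

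We evaluate the leading terms; no experiments are involved. The additive constants are not optimized, and they dominate unless $\kappa$ is very large.

The experiments of [1] use $m=16$. For a broadcast of the same size as the sketch, $D=16d\ell$, the worst-case overhead in their dimensions is as follows.

| dimension $d$ | 123 (a9a) | 5000 (gisette) | 20958 (real-sim) |
|---|---|---|---|
| $\Gamma_\kappa(D)/(d\ell)$ | 0.28 | 0.89 | 0.94 |

In high dimension, a sketch-sized broadcast thus removes only a small part of the overhead.

For the geometric spectrum $\lambda_i=\kappa^{(i-1)/(d-1)}$, formula (2) gives $\Gamma_\Lambda(0)=d\ell/2$. The overhead vanishes exactly when $D\ge d(d+1)\ell/6$.

## 6 Conclusion

Keeping the Hessian on the server removes conditioning from the local iteration count, but not from the bit cost of a step. For small $\varepsilon$ and $n\ge3$, broadcasting a truncated Hessian is optimal up to the stated additive terms. In the worst case, removing the $d\log\kappa$ overhead takes a downlink quadratic in $d$.

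Our bounds concern one Newton system. We do not prove that the overhead recurs at every iteration on a nonquadratic problem. The sharp constant in Theorem 4, the exact dependence on $n$, and an efficient optimal protocol also remain open.

## A Proofs

### A.1 Preliminaries

We write $\Pi_Q$ for the orthogonal projector onto $Q$, $|Y|$ for Lebesgue measure, and $\gamma$ for a standard Gaussian vector in $\mathbb R^d$. We use four standard facts.

**(F1)** A ball of radius $\rho$ in $\mathbb R^q$ has volume $V_q(\rho)\le(\rho\sqrt{2\pi e/q})^q$.

**(F2)** A standard Gaussian $d\times r$ matrix $Z$ satisfies $\mathbb E\|Z\|\le\sqrt d+\sqrt r$ [18]. By convexity and symmetry, the bound persists if the entries are multiplied by constants in $[-1,1]$.

**(F3)** If $\mathcal K\succeq0$ has unit diagonal, then the entrywise product satisfies $\|\mathcal K\circ T\|\le\|T\|$ for every $T$ (Schur; see [19, Chapter 5]).

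**(F4)** Jackson's probability density
$$p(x)=\prod_{i=1}^d\frac3{8\pi}\Big(\frac{\sin(x_i/4)}{x_i/4}\Big)^4$$
has $\int\|x\|^2p(x)\,dx=12d$. Also $p(x)=p(0)\,\mathbb Ee^{\mathrm i\omega^Tx}$, where $\omega\in[-1,1]^d$ is a sum of four independent vectors uniform on $[-\frac14,\frac14]^d$. In particular, its characteristic function vanishes outside $[-1,1]^d$.

### A.2 Proof of Lemma 1

By rotation invariance, assume $\widetilde H=\operatorname{diag}(\tilde\lambda_i)$. Write $S=J+E$, where $J$ consists of the first $r$ columns of $I$.

The quantity $\|A(S)z\|$ is the norm of the stacked vector $(\Lambda_r^{-1}S^Tz,\ z/\Omega)$. For $E=0$ it lies between $\|\widetilde H^{-1}z\|$ and $\sqrt2\|\widetilde H^{-1}z\|$. By the triangle inequality, $S$ is good whenever $\|\widetilde HE\Lambda_r^{-1}\|\le\frac12$.

Consider the auxiliary law
$$E_{ia}=\frac{c_{ia}Z_{ia}}{8\sqrt d},\qquad c_{ia}=\min\{1,\lambda_a/\tilde\lambda_i\},$$
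with $Z$ standard Gaussian. Since $c_{ia}\tilde\lambda_i/\lambda_a\le1$, (F2) gives $\mathbb E\|\widetilde HE\Lambda_r^{-1}\|\le\frac14$. Also $\mathbb E\|E\|_F^2\le r/64$. By Markov's inequality, the event
$$\|\widetilde HE\Lambda_r^{-1}\|\le\tfrac12,\qquad\|E\|_F^2\le r$$
has auxiliary probability at least $\frac14$.

On this event $\|S\|_F^2\le4r$. Hence the true density of $S$ is at least $(d/2\pi)^{dr/2}e^{-2dr}$ there. The auxiliary density is everywhere at most $(64d/2\pi)^{dr/2}/\prod c_{ia}$. Therefore
$$\mathbb P(S\text{ is good})\ge\tfrac14(8e^2)^{-dr}\prod_{i,a}c_{ia}.$$
Finally, $8e^2<2^6$, and $\prod_ic_{ia}=\prod_{i>a}\lambda_a/\tilde\lambda_i=2^{-(u_a-u)}$ for $a\le r$. ∎

### A.3 Proof of Theorem 1

*Broadcast.* If $r\ge1$, then $\Omega>\lambda_1$, so $u<u_1$ and $u=\Gamma_\Lambda(D)+8d$. By (2),
$$\sum_{a\le r}(u_a-u)+8dr=\sum_{a\le r}u_a-r\,\Gamma_\Lambda(D)\le D.$$
By Lemma 1, each candidate is good with probability at least $2^{1-D}$. All $2^D$ candidates fail with probability at most $e^{-2}<\frac16$. Assume from now on that $A$ satisfies the inequalities of Definition 1.

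*Rounding.* We have $\|H^{-1}A^{-1}\|\le\|\widetilde H^{-1}A^{-1}\|\le2$. For $z^*=\sum_iz_i$, this gives
$$\|\delta H^{-1}A^{-1}z^*-w^*\|\le2\cdot n\delta\sqrt d/2=\varepsilon R.$$
In particular, $z^*\in\mathcal Z$.

*Counting.* The map $\delta H^{-1}A^{-1}$ sends the unit cubes centered at the points of $\mathcal Z$ into the ball of radius $3R$. Also $\det(AH)\le2^d\det H/\det\widetilde H=2^{d+u}$. By (F1),
$$\#\mathcal Z\le V_d(3R)\,\delta^{-d}2^{d+u}\le(25n/\varepsilon)^d2^u=N.$$

*Decoding.* Distinct points of $\mathcal Z$ are distinct modulo $P$. Otherwise the segment between them would contain $P+1>N$ points of $\mathcal Z$. Thus each wrong candidate has the same hash as $z^*$ with probability $1/P$, and decoding fails with probability at most $N/P\le\frac16$.

The upload is at most
$$\log N+5\le d\log(25n/\varepsilon)+\Gamma_\Lambda(D)+8d+5.$$
For $d\ge2$ this gives the claim. ∎

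### A.4 Proof of Lemma 2

Let $\mathcal X$ be the set of matrices $\Xi=[\xi_1,\dots,\xi_j]$ with
$$\operatorname{dist}(\xi_a,\operatorname{span}\{\xi_1,\dots,\xi_{a-1}\})>t_a\quad\text{for all }a.$$
Integrating over $\xi_j,\xi_{j-1},\dots,\xi_1$ in this order gives
$$\prod_{a=1}^j\Delta_a(\nu,H)\le\int_{\mathcal X}e^{-s^2\|\Lambda O\Xi\|_F^2}\,\nu^{\otimes j}(d\Xi).\tag{3}$$
Each $\Delta_a$ is measurable in $H$, being an infimum of continuous functions.

Apply Gram–Schmidt to the rows of a standard Gaussian $d\times d$ matrix $Z$, starting from the last row. This gives $Z=TO$, where $T$ is upper triangular and $O$ is Haar and independent of $T$. Since the $\lambda_i$ are nondecreasing,
$$\Lambda T\Lambda^{-1}=\mathcal K\circ T,\qquad\mathcal K_{ii'}=e^{-|\ln\lambda_i-\ln\lambda_{i'}|}.$$
The matrix $\mathcal K$ is positive semidefinite because $e^{-|x|}$ is a characteristic function. By (F3), $\|\Lambda Z\Xi\|_F\le\|T\|\,\|\Lambda O\Xi\|_F$.

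By (F2), the event $\|T\|\le4\sqrt d$ has probability at least $\frac12$, and it is independent of $O$. Therefore
$$\mathbb Ee^{-s^2\|\Lambda O\Xi\|_F^2}\le2\,\mathbb Ee^{-s^2\|\Lambda Z\Xi\|_F^2/(16d)}=2\prod_{i=1}^d\det\Big(I+\frac{s^2\lambda_i^2}{8d}\,\Xi^T\Xi\Big)^{-1/2}.$$

For $c>0$, $\det(I+c^2\Xi^T\Xi)$ is the Gram determinant of the vectors $(e_a,c\xi_a)\in\mathbb R^{j+d}$. If $\Xi\in\mathcal X$, the squared distance from the $a$-th vector to the span of the earlier ones is at least $1+c^2t_a^2$. So the determinant is at least $\prod_a(1+c^2t_a^2)$. With (3), we obtain
$$\mathbb E\min_a\Delta_a(\nu,H)^j\le2\Theta\|\nu\|^j.$$

Discard zero measures and put $m_\pi=\min_a\Delta_a(\nu_\pi,H)/\|\nu_\pi\|$. Hölder's inequality gives
$$\mathbb E\sum_{\pi\in\mathcal A(H)}\|\nu_\pi\|m_\pi\le M^{1-1/j}\Big(\sum_\pi\|\nu_\pi\|\,\mathbb Em_\pi^j\Big)^{1/j}\le M(2^{D+1}\Theta)^{1/j}.\qquad∎$$

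### A.5 Proof of Theorem 2

**Step 1. Hard instances.** Scale so that $R=12\sqrt d$. Draw $H=O^T\Lambda O$ with $O$ Haar. Set $H_1=H_2=\lambda_1I$. For $i\ge3$, set $H_i=(nH-2\lambda_1I)/(n-2)$ and $y_i=0$. Assumption 1 holds, and the server can simulate all workers $i\ge3$.

Let $\mathcal B$ be the centered ball of radius $6d\lambda_dR$. Independently, draw $x$ from the density $p$ of (F4) and $y_1$ uniformly from $\mathcal B$. Put $y_2=Hx-y_1$, so that $w^*=x$.

By Markov's inequality, $\|x\|\le R$ with probability at least $\frac{11}{12}$. In that case $\mathcal B\cap(Hx-\mathcal B)$ contains $Hx/2+(1-\frac1{12d})\mathcal B$. Hence $y_2\in\mathcal B$ with conditional probability at least $\frac{11}{12}$. We can therefore fix the protocol's randomness so that
$$\mathbb P\big(y_2\in\mathcal B,\ \|\hat w-x\|\le\varepsilon R\big)\ge\tfrac23\big(\tfrac{11}{12}\big)^2>0.56.\tag{4}$$

**Step 2. Transcripts.** A transcript $\pi=(\sigma,\alpha_1,\alpha_2)$ lists the broadcast and the uploads of workers 1 and 2. Let $Y_i^\pi\subseteq\mathcal B$ be the set of inputs on which worker $i$ sends $\alpha_i$ when it hears $\sigma$. These sets do not depend on $H$.

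Let $\mathcal A(H)$ be the set of transcripts in which $\sigma$ is what the server, holding $H$, broadcasts in response to $\alpha_1,\alpha_2$. Denote its output by $w_\pi=w_\pi(H)$. The $2^{2U}$ rectangles $Y_1^\pi\times Y_2^\pi$ with $\pi\in\mathcal A(H)$ partition $\mathcal B^2$. So do the $2^{2U}$ rectangles with any fixed $\sigma$.

Put $h_\pi=(\mathbf 1_{Y_1^\pi}*\mathbf 1_{Y_2^\pi})/|\mathcal B|$. Given $H$ and $x$, the probability that $y_2\in\mathcal B$ and that $\pi\in\mathcal A(H)$ occurs is $h_\pi(Hx)$. In particular, $\sum_{\pi\in\mathcal A(H)}h_\pi\le1$.

By Plancherel and Cauchy–Schwarz,
$$h_\pi(g)=\int e^{\mathrm i\xi^Tg}\psi_\pi(\xi)\,d\xi,\qquad\int|\psi_\pi|\le\frac{\sqrt{|Y_1^\pi||Y_2^\pi|}}{|\mathcal B|}.$$
Apply Cauchy–Schwarz over each of the partitions above. It shows that the measures $\nu_\pi=|\psi_\pi|\,d\xi$ satisfy the hypotheses of Lemma 2 with $M=2^U$.

**Step 3. A test function.** Let
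$$\phi_\pi(x)=\mathbb P_\gamma\big(\|x+2\varepsilon\gamma-w_\pi\|\le2\varepsilon R\big).$$
If $\|x-w_\pi\|\le\varepsilon R$, then $\phi_\pi(x)\ge\mathbb P(\|\gamma\|\le R/2)\ge\frac{35}{36}$. Thus (4) implies
$$\mathbb E\sum_{\pi\in\mathcal A(H)}\int\phi_\pi(x)\,h_\pi(Hx)\,p(x)\,dx\ge\tfrac12.\tag{5}$$
With the convention $\hat\phi(\zeta)=\int e^{\mathrm i\zeta^Tx}\phi(x)\,dx$, we have $|\hat\phi_\pi(\zeta)|\le V_d(2\varepsilon R)e^{-2\varepsilon^2\|\zeta\|^2}$.

Set
$$t=\frac q{600\varepsilon\sqrt d}\ge\sqrt d,\qquad t_a=\frac t{\lambda_{a+q-1}},\qquad s=\varepsilon.$$
Fix $H$, $\pi\in\mathcal A(H)$, $a\le j$, and a subspace $W$ with $\dim W<a$. The span of the first $a+q-1$ eigenvectors of $H$ contains a $q$-dimensional subspace $Q$ with $HQ\perp W$. For a unit vector $z\in Q$, the vector $Hz$ is orthogonal to $W$ and has norm at most $\lambda_{a+q-1}$. Hence
$$\|\Pi_QH\xi\|\le\lambda_{a+q-1}\operatorname{dist}(\xi,W)\quad\text{for all }\xi.\tag{6}$$
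Split $\phi_\pi=\phi^{\rm lo}+\phi^{\rm hi}$, where $\hat\phi^{\rm lo}(\zeta)=\hat\phi_\pi(\zeta)\,\mathbf 1\{\|\Pi_Q\zeta\|\le2t\}$.

**Step 4. Low frequencies.** The function $\phi^{\rm lo}$ is the convolution of $\phi_\pi$, along $Q$, with a kernel bounded by $V_q(2t)/(2\pi)^q$. Since $\phi_\pi$ is an average of indicators of balls, its integral over any translate of $Q$ is at most $V_q(2\varepsilon R)$. By (F1),
$$|\phi^{\rm lo}|\le\Big(\frac{4e\,t\,\varepsilon R}q\Big)^q=\Big(\frac{48e}{600}\Big)^q\le\frac14.$$

**Step 5. High frequencies.** By (F4) and Plancherel,
$$\int\phi^{\rm hi}(x)\,p(x)\,e^{\mathrm i\xi^THx}\,dx=p(0)\,\mathbb E_\omega\hat\phi^{\rm hi}(H\xi+\omega).$$
Here $\|\omega\|\le\sqrt d\le t$. By (6), the right side vanishes if $\operatorname{dist}(\xi,W)\le t_a$. For other $\xi$, use $\|H\xi+\omega\|^2\ge\frac12\|H\xi\|^2-d$. Since $\varepsilon\le1/600$, the modulus is at most
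$$\Big(\frac3{8\pi}\Big)^dV_d(24\varepsilon\sqrt d)\,e^{2\varepsilon^2d}e^{-\varepsilon^2\|H\xi\|^2}\le(12\varepsilon)^de^{-\varepsilon^2\|H\xi\|^2}.$$
Integrate against $\psi_\pi$, add the low-frequency part, and optimize over $W$ and $a$:
$$\int\phi_\pi(x)h_\pi(Hx)p(x)\,dx\le\frac14\int h_\pi(Hx)p(x)\,dx+(12\varepsilon)^d\min_a\Delta_a(\nu_\pi,H).\tag{7}$$

**Step 6. Conclusion.** Sum (7) over $\mathcal A(H)$ and take expectations. By (5) and Lemma 2,
$$\tfrac14\le(12\varepsilon)^d\,2^U(2^{D+1}\Theta)^{1/j}.$$
Since $\sqrt{8d}/(s\,t_a\lambda_i)\le1700\,(d/q)\,\lambda_{a+q-1}/\lambda_i$, we have
$$\Theta\le(1700d/q)^{dj}\prod_{a=q}^{q+j-1}2^{-u_a}.$$
Taking logarithms and using $d\log20400+3\le16d$ proves the first claim.

We also have the elementary bound
$$U_\Lambda(D,\varepsilon)\ge d\log(1/\varepsilon)-1.\tag{8}$$
To see this, fix the Hessians, take $y_1=Hx$ with $x$ uniform in the ball of radius $R$, and set the other $y_i$ to zero. For fixed randomness the output takes at most $2^U$ values, so $2^U\varepsilon^d\ge\frac23$.

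The second claim follows from the case $q=1$, from (8), and from Theorem 1. ∎

### A.6 Proof of Theorem 3

*Upper bound.* Normalize $\lambda_1=1$ and let $r_t=\#\{a:\log\lambda_a\le t\}$. Then
$$\sum_{a\le j}u_a=\int_0^\ell\min\{j,r_t\}\,(d-r_t)\,dt.$$
With $j'=\min\{j,r_t\}\ge1$, the definition of $\Gamma_\kappa$ gives
$$j'(d-r_t)\ell\le j'(d-j')\ell\le j\,\Gamma_\kappa(D)+D.$$
Hence $\Gamma_\Lambda(D)\le\Gamma_\kappa(D)$, and Theorem 1 applies.

*Lower bound.* If $\Gamma_\kappa(D)\le d$, use (8). Otherwise let $j$ attain the maximum in $\Gamma_\kappa(D)$, and put $q=\lceil d/\ell\rceil\ge600\varepsilon d$. Since $(q-1)\ell<d<(d-j)\ell$, we have $r:=q+j-1<d$.

Take $r$ eigenvalues equal to $1$ and the rest equal to $\kappa$. For $a\le r$ we have $u_a=(d-r)\ell\ge(d-j)\ell-d$. Theorem 2 and $d/q\le\ell$ give the claim.

*Closed form.* We always have $j\ell+D/j\ge2\sqrt{D\ell}$. If $D\le d^2\ell/4$, the choice $j=\max\{1,\lceil\sqrt{D/\ell}\,\rceil\}\le d$ comes within $\ell$ of equality. For larger $D$ both quantities are zero. ∎

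### A.7 Proof of Theorem 4

When $\varepsilon$ is close to $1$, the volume estimate in Step 4 above is too weak. Instead we use a prior that is nearly as concentrated as its bandwidth allows.

**Step 1. Choosing the prior.** Put
$$\eta=\frac{1-\varepsilon}{16},\qquad\theta=\frac{(1+\eta)(\varepsilon+4\eta)}{1-4\eta}<1,\qquad j=\Big\lceil\sqrt{D/\ell}+d/\ell\Big\rceil.$$
Let $K$ be the least positive integer with $\theta^K\le1/220$. It depends only on $\varepsilon$. Note that
$$j\ell\le\sqrt{D\ell}+d+\ell,\qquad D/j\le\sqrt{D\ell},\qquad d/j\le\ell.\tag{9}$$
If $2Kj>d$, then (9) makes the theorem trivial with $C_\varepsilon=2K$. So assume $2Kj\le d$.

Call a random vector $X\in\mathbb R^q$ *band-limited* if its characteristic function vanishes outside the unit ball. Let $\beta_q(\rho)$ be the supremum of $\mathbb P(\|X\|\le\rho)$ over such vectors.

The density of a band-limited vector is at most $V_q(1)/(2\pi)^q$, so $\beta_q(\rho)\le(e\rho/q)^q$ by (F1). Multiplying a $q$-dimensional Jackson vector by $\sqrt q$ shows that $\beta_q(\rho)>0$ for $\rho>0$, and that $\beta_q(5q)\ge\frac12$.

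Consider the numbers $\beta_{(2K-i)j}(10Kj\theta^i)$ for $i=0,\dots,K$. The first is at least $\frac12$, and the last is at most $8^{-K}<2^{-K-1}$. So one of them is less than half of its predecessor. This yields $r\in(Kj,2Kj]$, a radius $\rho\ge j/22$, and a band-limited $X\in\mathbb R^r$ with
$$\mathbb P(\|X\|\le\rho)\ge2\beta,\qquad\beta:=\beta_{r-j}(\theta\rho)>0.$$

**Step 2. Hard instances.** Let $R=1$. Take $r$ eigenvalues equal to $1$ and the rest equal to $\kappa$. Draw $H=O^T\Lambda O$ with $O$ Haar, and let $V$ be its eigenspace for the eigenvalue $1$. Set $H_1=I$. For $i\ge2$, set $H_i=(nH-I)/(n-1)$ and $y_i=0$, so that the server can simulate these workers.

With $X$, $\gamma$ and $O$ independent, put
$$\tau=\frac\rho{1-4\eta},\qquad s=\frac\eta{2\sqrt d},\qquad v=\frac{O^T(X,0)}\tau\in V,\qquad y_1=H(v+2s\gamma).$$
Let $\mathcal B$ be the centered ball of radius $\kappa$.

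With probability at least $2\beta\cdot\frac{15}{16}$, we have both $\|v\|\le1-4\eta$ and $\|2s\gamma\|\le4\eta$. Then Assumption 2 holds and $y_1\in\mathcal B$. So we can fix the protocol's randomness such that
$$\mathbb P\big(y_1\in\mathcal B,\ \|\hat w-v\|\le\varepsilon+4\eta\big)\ge\tfrac54\beta.\tag{10}$$

**Step 3. Transcripts.** Define $\pi=(\sigma,\alpha_1)$, $Y^\pi\subseteq\mathcal B$, $\mathcal A(H)$ and $w_\pi$ as in A.5. The $2^U$ sets with $\pi\in\mathcal A(H)$ partition $\mathcal B$, and so do those with a fixed $\sigma$. Since $Hv=v$,
$$h_\pi(v):=\mathbb P_\gamma(y_1\in Y^\pi)=\int e^{\mathrm i\xi^Tv}e^{-2s^2\|H\xi\|^2}\psi_\pi(\xi)\,d\xi,\tag{11}$$
where $\psi_\pi(\xi)=(2\pi)^{-d}\int_{Y^\pi}e^{-\mathrm i\xi^Ty}\,dy$.

Let $\nu_\pi=|\psi_\pi|\,e^{-s^2\|\xi\|^2}d\xi$, which does not depend on $H$. Cauchy–Schwarz and Plancherel give $\|\nu_\pi\|^2\le|Y^\pi|\,(8\pi s^2)^{-d/2}$. By (F1) and Cauchy–Schwarz over each partition, Lemma 2 applies with
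$$M=2^{U/2}(2\kappa/\eta)^{d/2}.$$
We use it with $t_1=\dots=t_j=\eta\tau$, so that $\min_a\Delta_a=\Delta_j$.

**Step 4. Low frequencies cannot locate $v$.** Fix $O$, $\pi\in\mathcal A(H)$, and $W$ with $\dim W<j$. Let $\Delta$ be the integral in the definition of $\Delta_j(\nu_\pi,H)$ for this $W$.

Restrict the integral (11) to $\operatorname{dist}(\xi,W)\le\eta\tau$, add the constant $\Delta$, and call the result $\tilde h$. It is real, because the region is symmetric. Since $\|H\xi\|\ge\|\xi\|$, the discarded part has modulus at most $\Delta$. Hence
$$0\le h_\pi\le\tilde h\le h_\pi+2\Delta.$$

Choose $Q\subseteq V\cap W^\perp$ of dimension $r-j$. Every frequency $\xi$ of $\tilde h$ has $\|\Pi_Q\xi\|\le\eta\tau$. Also $\mathbb E_Xe^{\mathrm i\zeta^Tv}=0$ whenever $\|\Pi_V\zeta\|>\tau$. Consequently,
$$\mathbb E_X\big[\tilde h(v)e^{\mathrm i\zeta^Tv}\big]=0\quad\text{for }\zeta\in Q\text{ with }\|\zeta\|>(1+\eta)\tau.$$
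Under the law of $v$ reweighted by $\tilde h$, the vector $(1+\eta)\tau\,\Pi_Q(v-w_\pi)$ is therefore band-limited in $Q$. Since $(1+\eta)\tau(\varepsilon+4\eta)=\theta\rho$, the definition of $\beta$ gives
$$\mathbb E_X\big[h_\pi(v)\,\mathbf 1\{\|v-w_\pi\|\le\varepsilon+4\eta\}\big]\le\beta\,\mathbb E_X\tilde h(v)\le\beta\big(\mathbb E_Xh_\pi(v)+2\Delta\big).$$
This inequality is trivial if $\mathbb E_X\tilde h(v)=0$.

**Step 5. Conclusion.** Take the infimum over $W$, sum over $\mathcal A(H)$, and average over $O$. Since $\sum_{\pi\in\mathcal A(H)}h_\pi\le1$, comparison with (10) yields
$$\mathbb E\sum_{\pi\in\mathcal A(H)}\Delta_j(\nu_\pi,H)\ge\tfrac18.$$
Because $\tau\ge j/22$, we have $\sqrt{8d}/(s\eta\tau)\le125d/(\eta^2j)$. Lemma 2 now gives
$$\frac18\le2^{U/2}\Big(\frac{2\kappa}\eta\Big)^{d/2}2^{(D+1)/j}\Big(\frac{125d}{\eta^2j}\Big)^d\kappa^{-(d-r)}.$$
Taking logarithms and using $r\le2Kj$, we obtain
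$$U\ge d\ell-4Kj\ell-\frac{2D}j-2d\log\frac dj-O_\varepsilon(d).$$
Together with (9) and $\log\ell\ge1$, this proves the theorem. ∎
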